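# Denoising Overlapping Block Correlation Matrices with an Eigenvalue Constraint That the Truth Violates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse covariance estimators are given an eigenvalue floor to make them positive definite, and existing theory places the floor below the smallest true eigenvalue. We show that, for random overlapping block matrices, a floor *above* that eigenvalue followed by one scalar rescaling improves the rate of convergence. The model is a Gaussian factor model in dimension $d$. It has $\lfloor\varrho d\rfloor$ factors with $\varrho<1$, equal communalities, and about $\ell$ random loadings of comparable size per variable, so each row has order $\ell^2$ nonzero correlations.

Suppose that $\log^5d\le\ell\le(d/\log d)^{1/3}$ and $n\ge C\ell^2\log d$, and use the minimax concave penalty at the usual threshold. Every valid floor gives squared Frobenius error per row of order at least $\ell^2/n$. A slightly invalid floor gives $\ell/n$. No estimator has a better rate when the loadings have a density bounded below on an interval.

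We also treat the $\ell_1$ penalty with sign loadings when $n$, $d$ and $\ell^2$ are proportional. There we give a necessary and sufficient condition for the error to vanish. Some invalid floors satisfy it, and no valid floor does.

**Keywords and phrases:** sparse covariance estimation, eigenvalue constraint, sparse factor model, dual certificate, phase transition.

## 1. Introduction

We consider the estimation of a sparse $d\times d$ correlation matrix $\Sigma^*$ from $n$ observations. Thresholding the sample matrix is consistent (Bickel and Levina, 2008; El Karoui, 2008) and minimax optimal over sparsity classes (Cai and Zhou, 2012), but its output can be indefinite. Xue et al. (2012) and Liu, Wang and Zhao (2014) therefore minimize a penalized least squares criterion subject to $\Lambda_{\min}(\Sigma)\ge\tau$. The latter authors call their estimator EC2, and show that the program remains convex under the minimax concave (MC+) penalty. Other remedies use a logarithmic barrier (Rothman, 2012) or linear shrinkage (Choi et al., 2019).

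The theory of these methods says that restoring definiteness does no harm. With $s$ nonzero entries per row and $\tau\le\Lambda_{\min}(\Sigma^*)$, the squared Frobenius error per row is $O_P(s\log d/n)$. For strong signals, concave penalties improve this to $s/n$, the rate obtained by keeping the sample entries on the true support (Wei and Zhao, 2023). Liu et al. also tune $\tau$ from the data, and they report that the constraint improves accuracy. Their theorems do not address that improvement.

This paper shows that the improvement can be polynomial, provided the constraint is false. We work with a random overlapping version of the block model in their simulations. Each variable belongs to about $\ell$ blocks, $s\asymp\ell^2$, and $\Lambda_{\min}(\Sigma^*)=\delta$. Let $\widetilde\Sigma$ be the MC+ version of EC2, with its off-diagonal part multiplied by a least squares coefficient. Take $\log^5d\le\ell\le(d/\log d)^{1/3}$, $n\ge C\ell^2\log d$, and a threshold $C_1\sqrt{\log d/n}$. We prove that

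$$
\frac1d\|\widetilde\Sigma-\Sigma^*\|_{\mathsf F}^2\ \begin{cases}\gtrsim s/n&\text{for every }\tau\le\delta,\\[2pt] =O_P(\sqrt s/n)&\text{for }\tau=\delta+C_1\ell/\sqrt n.\end{cases}\tag{1.1}
$$

The second rate counts the loadings rather than the nonzero correlations, although the estimator never looks for blocks. It is optimal when the loadings have a density bounded below on an interval.

We then turn to sign loadings with $n\asymp d\asymp s$, where each correlation is only a bounded number of standard errors from zero. For the $\ell_1$ penalty we determine exactly which tuning parameters make the error tend to zero.

Three lines of work are closest to ours.

(1) On correlation matrices, a raised floor acts like a nuclear norm constraint. Nuclear and $\ell_1$ penalties were combined by Richard et al. (2012). For recovery from generic linear measurements, Oymak et al. (2015) show that such combinations do no better, in order, than the better penalty alone. In our denoising problem the bias is indeed large. However, it is almost parallel to the signal, and rescaling removes it.

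(2) Overlapping groups can be recovered by procedures designed for that purpose (Arora et al., 2014; Bing et al., 2020). Our results concern a general-purpose convex program. We do not claim that it is the only way to obtain these rates.

(3) Our upper bound uses an inexact dual certificate, an idea from matrix completion (Gross, 2011). The proportional regime uses graph matrices (Ahn et al., 2016). That entrywise operations create free semicircular components is visible in Cheng and Singer (2013), and is conjectured for a semidefinite program by Feige and Grinberg (2025). Potechin and Xu (2026) prove a form of freeness for graph matrices to determine the Lovász number of a random graph. We need a version for a signal with Poisson-type entries and a Marchenko–Pastur spectrum, and we prove it here.

Section 2 describes the model and Section 3 the estimator. Section 4 states the results, Section 5 evaluates an example, and Section 6 concludes. Proofs are in the appendices.

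## 2. Notation and Background

For $d\times d$ matrices we use the **normalized** inner product and norm

$$\langle X,Y\rangle=d^{-1}\operatorname{tr}(X^TY),\qquad \|X\|^2=d^{-1}\|X\|_{\mathsf F}^2 .$$

The spectral norm is $\|X\|_2$. For a set $\Omega$ of index pairs, $X_\Omega$ agrees with $X$ on $\Omega$ and is zero elsewhere. Limits are taken as $d\to\infty$, and "whp" means with probability tending to one. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters $\varrho,\delta,\gamma$ and the law of $\zeta$ introduced below.

### 2.1. Overlapping Block Model

Fix $\varrho,\delta\in(0,1)$ and put $r=\lfloor\varrho d\rfloor$. Let $B\in\mathbb R^{d\times r}$ have entries

$$B_{ja}=\xi_{ja}\zeta_{ja}/\sqrt\ell,\qquad \xi_{ja}\sim\mathrm{Bernoulli}(\ell/r),$$

where the $\zeta_{ja}$ are copies of a variable $\zeta$ and all variables are independent. Let $b_j$ be the $j$-th row of $B$ and let $D=\operatorname{diag}(\|b_j\|_2)$. Define

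$$R=D^{-1}BB^TD^{-1},\qquad \Sigma^*=\delta I+(1-\delta)R.\tag{2.1}$$

On the negligible event that a row of $B$ vanishes, set $R=I$. Otherwise $\Sigma^*$ has smallest eigenvalue $\delta$, with multiplicity at least $d-r$.

Block $a$ is the set $\{j:\xi_{ja}=1\}$. Let $o_{jk}$ be the number of blocks containing both $j$ and $k$. Put $\Omega=\{(j,k):j\ne k,\ o_{jk}\ge1\}$, and let $\Omega^c$ consist of the other off-diagonal pairs. We also write $\Omega$ for the corresponding 0–1 matrix.

### 2.2. The EC2 Estimator

Let $S$ be the sample correlation matrix and let $0\le\tau<1$. The estimator of Liu et al. (2014) is

$$\widehat\Sigma=\operatorname*{argmin}_{X_{jj}=1,\ X\succeq\tau I}\ \frac12\|S-X\|_{\mathsf F}^2+\sum_{j\ne k}\phi(X_{jk}).\tag{2.2}$$

The penalty is either $\phi(t)=\lambda|t|$ or the MC+ penalty of Zhang (2010),

$$\phi(t)=\int_0^{|t|}(\lambda-u/\gamma)_+\,du,\qquad\gamma>1.$$

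For MC+ we write $\partial\phi(t)=\{\operatorname{sign}(t)(\lambda-|t|/\gamma)_+\}$ when $t\ne0$, and $\partial\phi(0)=[-\lambda,\lambda]$. Both programs are strongly convex. We call the floor $\tau$ *valid* if $\tau\le\delta$.

## 3. The Rescaled Estimator

We regress $S-I$ on $\widehat\Sigma-I$:

$$\widetilde\Sigma=I+\widehat\beta(\widehat\Sigma-I),\qquad \widehat\beta=\frac{\langle S-I,\widehat\Sigma-I\rangle}{\|\widehat\Sigma-I\|^2},\tag{3.1}$$

with $0/0=0$. This step preserves every zero of $\widehat\Sigma$.

The motivation is as follows. When $\tau>\delta$, the last feasible point on the segment from $I$ to $\Sigma^*$ is $\tau I+(1-\tau)R$. A positive fraction of its eigenvalues equal $\tau$. A generic sparse perturbation splits this eigenvalue, so it becomes feasible only after a further move toward $I$. That move has a first-order cost proportional to $\tau-\delta$. Once the cost exceeds the gain from fitting noise, the solution should stay near the segment, and (3.1) then carries it back to $\Sigma^*$.

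The next lemma is the tool that makes this precise.

**Lemma 3.1.** *Consider the MC+ penalty. Let $X_0$ be feasible for (2.2) and vanish on $\Omega^c$. Suppose that $N\succeq0$, that $N(X_0-\tau I)=0$, and that $|S_{jk}+N_{jk}|\le\lambda/2$ on $\Omega^c$. Choose $Y_{jk}\in\partial\phi((X_0)_{jk})$ and put $V=(S-X_0+N-Y)_\Omega$. Then $\Delta=\widehat\Sigma-X_0$ satisfies*

$$\|\Delta\|^2+\frac\lambda d\sum_{\Omega^c}|\Delta_{jk}|\lesssim\|V\|^2 .$$

*Proof.* See Appendix A. □

## 4. Statistical Properties

We use the following assumptions, in which $C_1$ is a sufficiently large constant and $c_1$ a sufficiently small one.

**(A1)** The model is (2.1), where $\zeta$ is symmetric, $\mathbb E\zeta^2=1$, and $|\zeta|$ is bounded away from $0$ and $\infty$. Given $B$, the $n$ observations are i.i.d. centered Gaussian vectors with correlation matrix $\Sigma^*$.

**(A2)** $\log^5d\le\ell\le\sqrt{d/\log d}$.

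**(A3)** The penalty is MC+ with fixed $\gamma>1$, and $C_1\sqrt{\log d/n}\le\lambda\le c_1/\ell$.

Assumption (A3) requires $n\gtrsim\ell^2\log d$. Probabilities refer to both $B$ and the data. Since $S$ is scale invariant, the proofs take all variances equal to one.

### 4.1. Rates of Convergence

**Theorem 4.1.** *Assume (A1)–(A3), and let $C_1\ell/\sqrt n\le\tau-\delta\le c_1\lambda\ell$. Then $\Lambda_{\min}(\widetilde\Sigma)\ge\delta-o_P(1)$ and*

$$\|\widetilde\Sigma-\Sigma^*\|^2=O_P\Big(\frac{(\tau-\delta)^2}{\ell}+\frac{\lambda^2\ell^4}{d}\Big).\tag{4.1}$$

*For the smallest permitted $\lambda$ and $\tau$, the bound is $O_P\big(\ell/n+\ell^4\log d/(nd)\big)$. This is $O_P(\ell/n)$ when $\ell^3\log d\le d$.*

*Proof.* See Appendix C. □

A valid floor gives no such gain, even with the best rescaling.

**Theorem 4.2.** *Assume (A1)–(A3) and $n\lambda^2\ell^2=o(d)$. Then whp, simultaneously for all $0\le\tau\le\delta$,*

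$$\min_{\beta\in\mathbb R}\|I+\beta(\widehat\Sigma-I)-\Sigma^*\|^2\asymp\frac{\ell^2}{n}.$$

*The support oracle $I+S_\Omega$ has error of the same order.*

*Proof.* See Appendix D. □

**Theorem 4.3.** *Assume (A1), (A2) and $n\ge\ell^2$. Suppose that $\zeta$ has a density bounded below on some interval. Then every estimator $\bar\Sigma$, even one that is given the support of $B$, satisfies*

$$\liminf\ \mathbb P\big(\|\bar\Sigma-\Sigma^*\|^2\ge c\,\ell/n\big)\ge1/4 .$$

*Proof.* See Appendix E. □

Neither $\delta$ nor $\ell$ has to be known. Take a second sample of size $n$. Let $S'$ be its covariance matrix, standardized by the standard deviations of the first sample. Compute $\widetilde\Sigma$ from the first sample for all $\lambda,\tau\in(0,1)$ that are multiples of $n^{-1/2}$, and select the candidate closest to $S'$. The rescaling is done before the validation.

**Corollary 4.4.** *Assume (A1), $\log^5d\le\ell\le(d/\log d)^{1/3}$ and $C\ell^2\log d\le n\le e^d$. Under the MC+ penalty with fixed $\gamma>1$, the selected estimator has $\|\widetilde\Sigma-\Sigma^*\|^2=O_P(\ell/n)$.*

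*Proof.* See Appendix C. □

### 4.2. A Noise-free Phase in the Proportional Regime

We now replace (A2) and (A3) by the following assumption.

**(A4)** $\zeta=\pm1$, $d/n\to\alpha\in(0,\infty)$ and $\ell^2/r\to\omega\in(0,\infty)$. The penalty is $\lambda|t|$ with $\lambda=\theta/\sqrt d$. The parameters $\theta>0$ and $\tau\in[0,1)$ are fixed.

Let $\mathcal N_\pm$ be independent Poisson variables with mean $\omega/2$, and put $\mathsf a=(\mathcal N_+-\mathcal N_-)/\sqrt\omega$. Set

$$\epsilon=\mathbb P(\mathsf a\ne0),\qquad\bar a=\mathbb E|\mathsf a|,\qquad\bar\varrho=1-\varrho,\qquad T=\frac{\tau-\delta}{\varrho}-\frac{\theta\bar a}{\sqrt\varrho}.$$

Thus $\epsilon$ is the limiting fraction of nonzero correlations.

Let $\mathrm{MP}_y$ denote the Marchenko–Pastur law with mean one and variance $y$. Let $\mu_\nu$ be the free additive convolution of the semicircle law of variance $\bar\varrho\nu^2$ with the law of $\delta(1-M)$, where $M\sim\mathrm{MP}_{\bar\varrho\alpha}$. With $z\sim N(0,1)$, define

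$$
\begin{aligned}
\Phi(q)&=\sup_{b\in\mathbb R}\Big\{2bq-(1-\epsilon)\,\mathbb E\big[b^2z^2-(|bz|-\theta)_+^2\big]\Big\},\\
\Psi(p)&=\sup_{b,\nu\in\mathbb R}\Big\{2bT+2\nu p-\bar\varrho\int(b+t)_+^2\,\mu_\nu(dt)\Big\}.
\end{aligned}
$$

**Theorem 4.5.** *Under (A1) and (A4), $\|\widetilde\Sigma-\Sigma^*\|^2$ converges in probability to a constant. The constant is zero if and only if there are $p,q\ge0$ with*

$$\max\big\{\theta^2(\epsilon-\bar a^2)+\Phi(q),\ \ \alpha-(1+\varrho)T^2+\Psi(p)\big\}\le p^2+q^2.\tag{4.2}$$

*Condition (4.2) fails for every valid floor.*

*Proof.* See Appendices F and G. □

**Corollary 4.6.** *Condition (4.2) holds if $T\ge0$ and*

$$\max\Big\{\theta^2(1-\bar a^2),\ \ \alpha+\Big(\frac5{4\bar\varrho}-1-\varrho\Big)T^2\Big\}\le\frac{\bar\varrho}4T^2+\frac2\pi(1-\epsilon)^2\theta^2.\tag{4.3}$$

*For all $\alpha,\omega,\delta$ and all sufficiently small fixed $\varrho$, some pair $(\theta,\tau)$ satisfies (4.3).*

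*Proof.* See Appendix G. □

**Remark 4.7.** By Proposition F.1, a fixed odd Lipschitz function of the off-diagonal entries of $\sqrt d\,S$ has the limiting error of a scalar Gaussian denoising problem, which is positive. A fixed Lipschitz function of the eigenvalues of $S$ also has positive limiting error, because the limits of $S$ and $\Sigma^*$ do not commute. Consistency in Theorem 4.5 comes from the interaction of the two operations.

## 5. A Numerical Example

Take $\delta=0.2$, as in the block experiment of Liu et al. (2014), together with $\varrho=\omega=0.1$ and $\alpha=4$. Then $\epsilon\approx0.0929$ and $\bar a\approx0.3012$. There are four variables per observation, and about 9% of the correlations are nonzero.

Choose $\theta=3.2$ and $\tau=0.95$, so that $T\approx4.452$. The two terms on the left of (4.3) are about $9.31$ and $9.73$, and the right side is about $9.82$. Hence $\widetilde\Sigma$ is consistent, although the floor is $0.95$ and 90% of the true eigenvalues equal $0.2$. This is an evaluation of the limiting criterion, not a simulation.

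## 6. Conclusions

In the overlapping block model, an eigenvalue floor above the truth lets EC2 use structure that sparsity alone does not describe. In the range of (1.1), it replaces the row sparsity by its square root. In the proportional regime, it removes the noise exactly when (4.2) holds. Neither result conflicts with minimax lower bounds over all sparse matrices.

The results are limited to Frobenius loss, Gaussian data, random loadings and equal communalities. We have not determined whether the second term of (4.1) is necessary, and Theorem 4.5 gives no rate of convergence.

## Appendix A: Proof of Lemma 3.1

The function $\phi(t)+t^2/(2\gamma)$ is convex. Comparing the objective at $\widehat\Sigma$ and at $X_0$ therefore gives

$$0\ge\langle X_0-S+Y_\Omega,\Delta\rangle+\frac\lambda d\sum_{\Omega^c}|\Delta_{jk}|+\frac{1-1/\gamma}2\|\Delta\|^2 .$$

Subtract $\langle N,\Delta\rangle=\langle N,\widehat\Sigma-\tau I\rangle\ge0$ from the right side. Since $\Delta$ has zero diagonal, we obtain

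$$\frac{1-1/\gamma}2\|\Delta\|^2+\frac\lambda{2d}\sum_{\Omega^c}|\Delta_{jk}|\le\langle V,\Delta\rangle\le\|V\|\|\Delta\|.\qquad\square$$

## Appendix B: Auxiliary Lemmas

Let $Q$ be the orthogonal projection onto the complement of the column space of $B$.

**Lemma B.1.** *Under (A1) and (A2), the following hold whp. Part (a) also holds under (A1) and (A4).*

*(a) The singular values of $B$, with at most two rows deleted, lie in $[c,C]$. Also $\|D-I\|_2=o(1)$.*

*(b) Each row and column of $B$ has $\asymp\ell$ nonzero entries, and each row of $\Omega$ has $\asymp\ell^2$. For $j\ne k$ we have $o_{jk}\le\log d$ and $(\Omega^2)_{jk}\lesssim\ell+\ell^4/d$. The number of pairs with $o_{jk}\ge2$ is $O_P(\ell^4)$. For each $j$ in a block, at most a quarter of that block shares a second block with $j$.*

*(c) We have $Q_{jj}\ge c$, and $|Q_{jk}|\lesssim(1+o_{jk})/\ell$ for $j\ne k$. Moreover,*

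$$\big\|\big(DQD+\varrho(1-\varrho)R\big)_\Omega\big\|^2=O_P(1/\ell+\ell^2/d).\tag{B.1}$$

*Proof.* (a) We use the spectrum universality theorem of Brailovskaya and van Handel (2024). Let $X$ be an $m\times m$ deterministic symmetric matrix plus a sum of independent centered symmetric matrices of norm at most $L$. Put

$$\sigma^2=\|\mathbb E(X-\mathbb EX)^2\|_2,\qquad\sigma_*^2=\sup_{\|v\|_2=\|w\|_2=1}\operatorname{Var}(v^TXw).$$

With probability at least $1-me^{-u}$, the spectrum of $X$ is within Hausdorff distance $C(\sigma_*u^{1/2}+L^{1/3}\sigma^{2/3}u^{2/3}+Lu)$ of that of a Gaussian matrix with the same mean and covariance.

Apply this to $X=\begin{pmatrix}0&B\\B^T&I\end{pmatrix}$ with $u=10\log d$. Here $\sigma\lesssim1$, $\sigma_*\lesssim d^{-1/2}$ and $L\lesssim\ell^{-1/2}$, so the distance is $o(1)$. The positive eigenvalues of $X$ are $\frac12+(\frac14+s_i^2)^{1/2}\ge1$, where the $s_i$ are the singular values of $B$. In the Gaussian case the $s_i$ lie in $[c,C]$ with probability $1-e^{-cd}$. A union bound covers the deleted rows. The bound on $D$ follows from Bernstein's inequality.

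(b) Chernoff's bound gives the row and column counts. The inequality $\mathbb P(o_{jk}\ge m)\le(\ell^2/r)^m$ gives the count of multiple overlaps and the bound $o_{jk}\le\log d$. It also gives $o_{jk}\le20$ when $\ell\le d^{0.4}$.

Given rows $j$ and $k$, the other rows overlap both of them independently, each with probability $\lesssim o_{jk}\ell/d+\ell^4/d^2$. Hence $(\Omega^2)_{jk}\lesssim\ell o_{jk}+\ell^4/d+\log d$. This suffices, because $\ell\log d\le\ell^4/d$ when $\ell>d^{0.4}$.

Given row $j$, another variable lies in block $a$ and also shares a different block with $j$ with probability $\lesssim\ell^3/d^2=o(\ell/d)$. Chernoff's bound gives the last claim. Together with the row and column counts, it gives the row counts of $\Omega$.

(c) Let $u$ be a vector of at most $d$ independent copies of $B_{11}$. For a fixed matrix $M$, expansion gives $\operatorname{Var}(u^TMu)\lesssim\|M\|_2^2/\ell$. For a fixed vector $v$, Hoeffding's and Bernstein's inequalities give, with probability $1-d^{-10}$,

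$$|u^Tv|\lesssim\min\Big\{\|v\|_2\sqrt{\tfrac{\log d}{\ell}},\ \ \|v\|_2\sqrt{\tfrac{\log d}d}+\|v\|_\infty\tfrac{\log d}{\sqrt\ell}\Big\}.\tag{B.2}$$

Delete a set $J$ of one or two rows from $B$ to obtain $B'$. Put $G=(B'^TB')^{-1}$ and $g=\varrho/(1-\varrho)$. Expectations below are restricted to the event that $B'$ has singular values in $[c,C]$. This event does not involve the deleted rows.

Let $u$ be column $a$ of $B'$. Let $B''$ consist of the other columns, and let $Q''$ project onto their orthogonal complement. The matrix $B''$ is independent of $u$ and inherits the singular value bounds. The Schur complement formulas are

$$1/G_{aa}=u^TQ''u,\qquad G_{aa'}=-G_{aa}\,u^TB''(B''^TB'')^{-1}e_{a'}.$$

The first quadratic form has conditional mean $1/g+O(1/d)$. Therefore

$$\mathbb E(G_{aa}-g)^2\lesssim1/\ell,\qquad\max_{a\ne a'}|G_{aa'}|\lesssim\sqrt{\log d/\ell},\tag{B.3}$$

where the second bound holds whp for all $J$.

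Woodbury's formula gives $Q_{JJ}=(I+B_JGB_J^T)^{-1}$. For $J=\{j\}$ this reads $1/Q_{jj}=1+b_j^TGb_j$. Hence $Q_{jj}\ge c$. Writing $D_Q=\operatorname{diag}(Q)$, the variance bound and (B.3) give

$$\|D_Q-(1-\varrho)I\|^2+\|D-I\|^2=O_P(1/\ell).\tag{B.4}$$

For $J=\{j,k\}$, put $M_{jk}=b_j^TGb_k$. Then

$$Q_{jk}=-M_{jk}(Q_{jj}Q_{kk}-Q_{jk}^2).\tag{B.5}$$

The diagonal of $G$ contributes $O(o_{jk}/\ell)$ to $M_{jk}$. Let $G^\circ$ be the off-diagonal part of $G$. By (B.2) and (B.3), $\|G^\circ b_k\|_\infty\lesssim\log^{3/2}d/\ell$. A second use of (B.2) gives

$$|b_j^TG^\circ b_k|\lesssim\sqrt{\log d/d}+\log^{5/2}d/\ell^{3/2}\lesssim1/\ell .$$

Thus $|Q_{jk}|\le|M_{jk}|\lesssim(1+o_{jk})/\ell$.

Finally, put $H=G-gI$ and $\pi_d=\ell/r$. We have $\Omega_{jk}\le o_{jk}$ and $\mathbb E\,\xi_{ja}\xi_{ka'}o_{jk}\le\pi_d^2(1_{a=a'}+3r\pi_d^2)$. Averaging first over the $\zeta$'s in rows $j$ and $k$ gives

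$$\mathbb E\big[\Omega_{jk}(b_j^THb_k)^2\big]\le\frac1{r^2}\,\mathbb E\Big[\sum_aH_{aa}^2+\frac{3\ell^2}r\|H\|_{\mathsf F}^2\Big]\lesssim\frac1d\Big(\frac1\ell+\frac{\ell^2}d\Big).$$

So $\|M_\Omega-g(BB^T)_\Omega\|^2=O_P(1/\ell+\ell^2/d)$. By (B.5), $\|Q_\Omega+D_QM_\Omega D_Q\|\lesssim\log^2d/\ell^2$. The matrix $(BB^T)_\Omega=BB^T-D^2$ has bounded spectral norm. We may therefore use (B.4) to replace $D_Q$ by $(1-\varrho)I$ and $D$ by $I$. Since $g(1-\varrho)^2=\varrho(1-\varrho)$, this proves (B.1). □

From now on, $E$ denotes the sample covariance matrix minus $\Sigma^*$, and $\eta=\ell/\sqrt n$.

**Lemma B.2.** *Fix $B$ as in Lemma B.1, and let $n\ge\ell^2$.*

*(a) For a fixed matrix $U$ we have $\mathbb E[\operatorname{tr}(UE)]^2\lesssim\|U\|_{\mathsf F}^2/n$. For $u\le n$, we have $|\operatorname{tr}(UE)|\lesssim\|U\|_{\mathsf F}\sqrt{u/n}$ with probability at least $1-2e^{-u}$.*

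*(b) Whp, $\eta\lesssim\|E_\Omega\|\le\|E_\Omega\|_2\lesssim\eta$.*

*(c) Whp, both $\max_{\Omega^c}|S_{jk}|$ and $\|(S-\Sigma^*-E)_\Omega\|$ are $\lesssim\sqrt{\log d/n}$.*

*Proof.* Part (a) is the standard bound for Gaussian quadratic forms, since $\|\Sigma^*\|_2\lesssim1$.

For (b) we decouple as in Levina and Vershynin (2012). Let $X$ be the $d\times n$ data matrix and $X'$ an independent copy. Jensen's inequality and the rotation $(X\pm X')/\sqrt2$ give, for $m=\lceil\log d\rceil$,

$$\mathbb E\|E_\Omega\|_2^m\le(2/n)^m\,\mathbb E\|(XX'^T)_\Omega\|_2^m.$$

Enlarging the covariance of a centered Gaussian vector increases the mean of every convex function of it. So we may replace $X$ by $CZ$, where $Z$ has i.i.d. standard normal entries.

Given $X'$, the rows of $(ZX'^T)_\Omega$ are independent Gaussian vectors with covariance at most $L^2I$. Here $L$ is the largest spectral norm of the $d$ submatrices of $X'$ selected by the rows of $\Omega$, and $(\mathbb EL^m)^{1/m}\lesssim\sqrt n$. So we may replace $(ZX'^T)_\Omega$ by $L\Gamma_\Omega$, where $\Gamma$ has i.i.d. standard normal entries.

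Bandeira and van Handel (2016) show that $\mathbb E\|\Gamma_\Omega\|_2\lesssim\sqrt s+\sqrt{\log d}$ for a pattern with at most $s$ entries in each row and column. By Gaussian concentration, the same bound holds for $(\mathbb E\|\Gamma_\Omega\|_2^m)^{1/m}$. Markov's inequality now gives the upper bound in (b).

For the lower bound, $\|E_\Omega\|_{\mathsf F}^2$ has mean at least $|\Omega|/n$. Expanding over the observations and using (a), its variance is $\lesssim|\Omega|^2/n^3+|\Omega|/n^2$. Chebyshev's inequality completes (b).

For (c), part (a) gives $\max|E_{jk}|\lesssim\sqrt{\log d/n}$. Hence $S_{jk}=(\Sigma^*+E)_{jk}\big(1+O(\sqrt{\log d/n})\big)$ uniformly. Also $\|(\Sigma^*+E)_\Omega\|\lesssim1$. □

## Appendix C: Proofs of Theorem 4.1 and Corollary 4.4

*The certificate.* Put $X_0=\tau I+(1-\tau)R$ and $t=(\tau-\delta)/(\varrho(1-\varrho))$. Let $F$ be the diagonal part of $DQ$, and write $DQF^{-1}=I+K$. By Lemma B.1, $K$ has zero diagonal, $\|K\|_2\lesssim1$ and $|K_{jk}|\lesssim|Q_{jk}|$. Define

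$$N=DQ\big(tI-F^{-1}E_\Omega F^{-1}\big)QD=t\,DQD-(I+K)E_\Omega(I+K)^T.$$

Since $QB=0$, we have $N(X_0-\tau I)=0$. Since $t\ge C_1\eta$, Lemma B.2(b) gives $N\succeq0$.

Each entry of $(I+K)E_\Omega(I+K)^T$ has the form $\operatorname{tr}(UE)$ with $\|U\|_{\mathsf F}\lesssim1$. So, on $\Omega^c$, the two lemmas give whp

$$|S_{jk}+N_{jk}|\le C\sqrt{\log d/n}+Ct/\ell\le\lambda/2 .$$

Lemma 3.1 therefore applies, with

$$V=(S-\Sigma^*-E)_\Omega+t\big(DQD+\varrho(1-\varrho)R\big)_\Omega-\big(KE_\Omega+E_\Omega K^T+KE_\Omega K^T\big)_\Omega-Y_\Omega .$$

*The residual.* The first term has squared norm $\lesssim\log d/n$. By (B.1), the second has squared norm $O_P(t^2/\ell+t^2\ell^2/d)$.

If $o_{jk}=1$, then $|(X_0)_{jk}|\ge c/\ell\ge\gamma\lambda$, and so $Y_{jk}=0$. Hence $\|Y_\Omega\|^2=O_P(\lambda^2\ell^4/d)$.

For the third term, let $L_{jk}=Q_{jk}^2\,1_{j\ne k}$. This matrix is symmetric, has row sums at most one, and has entries $\lesssim\log^2d/\ell^2$. Apply Lemma B.2(a) to each entry of the third term. Its expected squared Frobenius norm, given $B$, is at most

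$$\frac Cn\big[\operatorname{tr}(L\Omega^2)+\operatorname{tr}(L\Omega L\Omega)\big]\le\frac Cn\big[\operatorname{tr}(L\Omega^2)+\operatorname{tr}(L^2\Omega^2)\big].$$

The off-diagonal entries of $\Omega^2$ contribute $\lesssim d(\ell+\ell^4/d)$ to these traces. The diagonal entries contribute $\lesssim\ell^2\operatorname{tr}L^2\lesssim d\log^2d$. So the third term has squared norm $O_P((\ell+\ell^4/d)/n)$.

Let $v$ denote the rate in (4.1), and note that $v\to0$. Since $\eta\lesssim t\lesssim\lambda\ell$, the four bounds give $\|V\|^2=O_P(v)$. Therefore

$$\|\Delta\|^2+\frac\lambda d\sum_{\Omega^c}|\Delta_{jk}|=O_P(v).\tag{C.1}$$

*Rescaling.* Put $A=R-I$. The matrix $R$ has trace $d$, rank $r$ and bounded spectral norm, so $\|A\|\asymp1$. By definition, $\widetilde\Sigma-I$ is the projection of $S-I=(1-\delta)A+(S-\Sigma^*)$ onto the line spanned by $\widehat\Sigma-I=(1-\tau)A+\Delta$.

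The distance from $(1-\delta)A$ to this line is $\lesssim\|\Delta\|$. By Lemma B.2 and (C.1),

$$|\langle S-\Sigma^*,\widehat\Sigma-I\rangle|\le|\langle S-\Sigma^*,A\rangle|+\|(S-\Sigma^*)_\Omega\|\|\Delta\|+\frac\lambda d\sum_{\Omega^c}|\Delta_{jk}|=O_P(\sqrt v).$$

This proves (4.1). It also gives $\widehat\beta=(1-\delta)/(1-\tau)+o_P(1)$, and so $\Lambda_{\min}(\widetilde\Sigma)\ge1-\widehat\beta(1-\tau)=\delta-o_P(1)$. □

*Proof of Corollary 4.4.* The grid has at most $n$ points. By Theorem 4.1, one of them gives a candidate $\widetilde\Sigma_0$ with squared error $O_P(\ell/n)$. The selected candidate $\widetilde\Sigma_1$ satisfies

$$\|\widetilde\Sigma_1-\Sigma^*\|^2\le\|\widetilde\Sigma_0-\Sigma^*\|^2+2\langle S'-\Sigma^*,\widetilde\Sigma_1-\widetilde\Sigma_0\rangle .$$

Condition on $B$ and the first sample. Whp, the conditional mean of $S'$ is within $C\sqrt{\log d/n}$ of $\Sigma^*$. Lemma B.2(a) with $u=2\log n$ and a union bound show that the inner product is at most

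$$C\big(\sqrt{\log d/n}+\sqrt{\log n/(nd)}\big)\,\|\widetilde\Sigma_1-\widetilde\Sigma_0\|.$$

The factor in parentheses is $O(\sqrt{\ell/n})$, and the claim follows. □

## Appendix D: Proof of Theorem 4.2

Lemma B.2(b,c) gives the claim about the oracle. By assumption, any matrix with entries bounded by $\lambda$ and supported on $\{o_{jk}\ge2\}$ has norm $o_P(\eta)$. Also $\langle E,A\rangle=o_P(\eta)$, where $A=R-I$. On the corresponding events, the rest of the argument is deterministic and uniform in $\tau$.

Lemma 3.1 with $X_0=\Sigma^*$ and $N=0$ gives $\|\widehat\Sigma-\Sigma^*\|\lesssim\eta$, which is the upper bound. Write

$$\widehat\Sigma-I=mA+\Delta,\qquad\Delta\perp A,\qquad h=1-\delta-m .$$

Then $|h|\lesssim\eta$, and the minimum over $\beta$ is $\asymp\|\Delta\|^2$. Suppose that $\|\Delta\|\le\varepsilon\eta$ for a small constant $\varepsilon$. We derive a contradiction.

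Since $I$ is strictly feasible, there is a multiplier $N\succeq0$ such that

$$\langle N,\widehat\Sigma-\tau I\rangle=0,\qquad N_{jk}=\widehat\Sigma_{jk}-S_{jk}+Y_{jk}\quad(j\ne k),\qquad Y_{jk}\in\partial\phi(\widehat\Sigma_{jk}).$$

If $o_{jk}=1$, then $|mA_{jk}|\ge(\gamma+1)\lambda$, so $|Y_{jk}|\le|\Delta_{jk}|$. It follows that

$$\|N_\Omega+E_\Omega+hA\|\le3\varepsilon\eta.\tag{D.1}$$

Pairing with $E_\Omega$ gives $c\eta^2\le-\langle N,E_\Omega\rangle\le\langle N,I\rangle\|E_\Omega\|_2$. Hence $\langle N,I\rangle\ge c\eta$.

On $\Omega^c$ we have $\Delta_{jk}=\widehat\Sigma_{jk}$. There $N_{jk}\Delta_{jk}\ge0$, because $|x|+(\lambda-|x|/\gamma)_+\ge\lambda\ge|S_{jk}|$ for all $x$. Therefore

$$J:=\langle N,(1-\tau)I+mA\rangle=-\langle N,\Delta\rangle\le\|N_\Omega\|\|\Delta\|\le C\varepsilon\eta^2 .$$

Since $A\succeq-I$, $m>0$ and $\tau\le\delta$, we have $J\ge h\langle N,I\rangle$. So $h\le C\varepsilon\eta$. Now (D.1) gives $\langle N,A\rangle\ge-C\varepsilon\eta$, and hence $J\ge(1-\delta)c\eta-C\varepsilon\eta$. For small $\varepsilon$ this contradicts the upper bound on $J$. □

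## Appendix E: Proof of Theorem 4.3

We use Assouad's method inside the prior. By symmetry, the density of $\zeta$ is bounded below on an interval in $(0,\infty)$. Let $h=c_2\sqrt{\ell/n}$ with $c_2$ small. The law of $\zeta$ has a mixture component, of constant weight at most $1/4$, of the form $U+h\sigma$. Here $U$ is uniform on the middle half of the interval, and $\sigma$ is an independent uniform sign.

Call a nonzero loading *active* if it is drawn from this component. Condition on everything except the vector $\sigma$ of active signs. Whp, the following hold:

- the conclusions of Lemma B.1(b);
- there are $m\asymp d\ell$ active loadings;
- at most half of the nonzero loadings in each row are active;
- $\|B\|_2\lesssim1$ for every $\sigma$, since changing $\sigma$ moves $B$ by $O(h\sqrt\ell)=O(1)$ in spectral norm.

*Each sign is hard to test.* Flipping one sign changes one row of $D^{-1}B$ by $O(h/\sqrt\ell)$. It therefore changes $\Sigma^*$ by $O(h/\sqrt\ell)$ in Frobenius norm. Since $\Sigma^*\succeq\delta I$, the Kullback–Leibler divergence between the two data laws is $O(nh^2/\ell)\le1/8$. By Pinsker's inequality, any decoder misses each sign with probability at least $3/8$. It then misses at least $m/8$ signs with probability at least $2/7$.

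*Different sign vectors are separated.* Compare two sign vectors at Hamming distance $H$. Let $x_{ja}$ be the change in $\log|(D^{-1}B)_{ja}|$. If $a$ is the only block shared by $j$ and $k$, then $R_{jk}$ changes by at least $c|x_{ja}+x_{ka}|/\ell$.

In a block of size $k_a$, the sum of $(x_{ja}+x_{ka})^2$ over all pairs is at least $(k_a-2)\sum_jx_{ja}^2$. Pairs that share a second block contribute at most $(k_a/2)\sum_jx_{ja}^2$. So the squared Frobenius change in $R$ is $\gtrsim\ell^{-1}\sum_{j,a}x_{ja}^2$.

Next, $x_{ja}=z_{ja}-c_j$, where $c_j$ is the change in $\log D_{jj}$. Here $z_{ja}=0$ at inactive loadings, and $|z_{ja}|\gtrsim h$ at flipped ones. Pair each flipped loading with a distinct inactive one in its row, and use $(z-c_j)^2+c_j^2\ge z^2/2$. This gives $\sum x_{ja}^2\gtrsim h^2H$.

Decode $\bar\Sigma$ to the nearest matrix of the hypercube. With conditional probability at least $2/7$, we get $\|\bar\Sigma-\Sigma^*\|^2\gtrsim h^2m/(\ell d)\asymp\ell/n$. □

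## Appendix F: The Limit Space

Assume (A1) and (A4). We construct a Hilbert space whose elements can be read both as random variables and as operators. Put $m_*=(1-\delta)/\sqrt\varrho$.

**Proposition F.1.** *There is a real Hilbert space $\mathcal H=\mathbb R1\oplus\mathbb R\mathsf a\oplus\mathcal G\oplus\mathcal W$, with $\|1\|=\|\mathsf a\|=1$ and $\mathcal G,\mathcal W\ne0$. There is also a linear notion of convergence $X_d\rightsquigarrow x$ of symmetric random matrices, with the following properties.*

*(i) Every $x\in\mathcal H$ is a limit. Inner products converge in probability, and $o_P(1)$ perturbations do not affect limits. We have $I\rightsquigarrow1$, and the off-diagonal part of $X_d$ converges to $x^\circ=x-\langle x,1\rangle1$.*

*(ii) The subspace $1^\perp$ is a space of random variables, closed under odd square-integrable functions of finitely many elements. The variable $\mathsf a$ has the law given in Section 4.2. Elements of $\mathcal G$ are centered Gaussian and independent of $\mathsf a$. If $X_d\rightsquigarrow x$ and $f$ is odd and Lipschitz, the off-diagonal matrix $[d^{-1/2}f(\sqrt d(X_d)_{jk})]$ converges to $f(x^\circ)$. Also $d^{-3/2}\sum_{j\ne k}|(X_d)_{jk}|\to\mathbb E|x^\circ|$.*

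*(iii) $\mathcal H$ is a space of self-adjoint elements of $L^2$ of a tracial von Neumann algebra. If $X_d\rightsquigarrow x$ and $f$ is Lipschitz, then $f(X_d)\rightsquigarrow f(x)$ in the spectral sense. We have $1+\mathsf a/\sqrt\varrho\sim\mathrm{MP}_{1/\varrho}$, and there is a unit vector $\mathsf s\in\mathcal G$ with $1+\sqrt\alpha\,\mathsf s\sim\mathrm{MP}_\alpha$. Every unit vector $w\in\mathcal W$ is standard semicircular, and $\mathsf a,\mathsf s,w$ are free.*

*(iv) $\Sigma^*\rightsquigarrow\sigma:=1+m_*\mathsf a$ and $S\rightsquigarrow\sigma+e$, where $e=\sqrt\alpha\,\sigma^{1/2}\mathsf s\,\sigma^{1/2}\in\mathcal G$ and $\|e\|^2=\alpha$.*

*Proof.* **Step 1: shapes.** Write the data as $\Sigma^{*1/2}Z$. Put $\varepsilon_{ja}=\xi_{ja}\zeta_{ja}$ and $\pi_d=\ell/r\asymp d^{-1/2}$.

We use graphs with variable, sample and factor vertices, and with two variable roots $u,v$. A *link* is a path of length two between the roots. There are three links:

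- $\mathsf s$ passes through a sample vertex, and both edges carry the variable $Z$;
- $\mathsf a$ passes through a factor vertex, and both edges carry $h_1=\varepsilon/\sqrt{\pi_d}$;
- $\mathsf a'$ passes through a factor vertex, and both edges carry $h_2=(\varepsilon^2-\pi_d)/\sqrt{\pi_d(1-\pi_d)}$.

Recursively, a *strand* is a link or a series composition of at least two odd bundles. A *bundle* is a link or a parallel composition of at least two strands. A bundle is *odd* if an odd number of its strands differ from $\mathsf a'$. A *shape* is a strand or a bundle.

Every vertex of a shape lies on a simple path between the roots. Sample and factor vertices have degree two. The interior of a strand is connected, and a bundle that is not a link has no cut vertex.

For a shape $H$, let $M_H$ have zero diagonal and entries

$$M_H(j,k)=d^{-1/2}\prod_{t\text{ interior}}n_t^{-1/2}\ \sum_\iota\ \prod_{\text{edges}}(\text{edge variable}).$$

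Here $n_t\in\{d,n,r\}$ according to the type of $t$. The sum runs over injective assignments of indices with $\iota(u)=j$ and $\iota(v)=k$.

Add two symbols: $1$, with $M_1=I$, and $\mathsf j$, whose matrix has zero diagonal and all other entries $d^{-1/2}$. Let $\mathcal K$ be the Hilbert space in which these two unit vectors and the isomorphism classes of shapes form an orthogonal basis. The squared norm of a shape is its number of root- and label-preserving automorphisms. Extend $x\mapsto M_x$ linearly to finite combinations.

**Step 2: products.** Expand a product of $M_H$ and $M_{H'}$ according to which vertices receive the same index. On each doubled edge write $hh'=\mathbb Ehh'+(hh'-\mathbb Ehh')$, and call the edge *deleted* or *kept* accordingly. Note that $\mathbb Ehh'=1_{h=h'}$.

In each of the finitely many terms, let $U_0$ consist of the merged vertices, other than roots of the product, all of whose edges are deleted. Let $U_1$ consist of the other merged vertices. Let $k$ be the number of kept doubled factor edges. Such edges have both ends in $U_1$.

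The vertices of $U_0$ contribute a deterministic factor of order $d^{|U_0|}$. All remaining edge variables are centered. So two assignments of the other vertices are uncorrelated unless they cover the same edges, and each assignment has $O(1)$ such partners. A kept doubled factor edge has second moment $O(d^{1/2})$, and any other edge has second moment $O(1)$.

Let $H$ and $H'$ have $b$ vertices in total. The squared normalization is of order $d^{2-b}$, and $b-2|U_0|-|U_1|$ vertices remain. Therefore

$$\mathbb E\|\text{term}\|^2=\begin{cases}O(d^{\,1-|U_1|+k/2})&\text{in }M_HM_{H'},\\ O(d^{\,2-|U_1|+k/2})&\text{in }\sqrt d\,M_H\circ M_{H'},\end{cases}\tag{F.1}$$

where $\circ$ is the entrywise product.

*Matrix products.* Every neighbor of $U_0$ is merged. Following a path from the junction of $H$ and $H'$ to $u$ shows that $U_1\ne\emptyset$. If $U_1$ contains no, one, or at least two variable vertices, then $k$ is at most $0$, $|U_1|-1$, or $2|U_1|-4$, respectively. So only terms with $U_1=\{t\}$ survive.

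In such a term, either nothing is deleted, or $U_0$ is the component of the junction in both $H-t$ and $H'-t$. In the second case, the part of $H$ after $t$ is matched isomorphically with the part of $H'$ before $t$, and both are removed.

Taking traces gives $\langle M_x,M_y\rangle\to\langle x,y\rangle$ in probability. For $\mathsf j$, we use $\mathbb E\langle M_{\mathsf j},M_H\rangle^2=O(d^{-2})$, which follows from the same orthogonality.

Let $\mathcal A$ be the span of $1$ and the series compositions of one or more odd bundles. The surviving terms define a product on $\mathcal A$ with $M_xM_y=M_{x\cdot y}+o_P(1)$. For odd bundles $H,H_1,\dots,H_m$, it reads

$$H\cdot(H_1\cdots H_m)=HH_1\cdots H_m+\langle H^T,H_1\rangle\,H_2\cdots H_m+c_H1_{H=H_1}\,H_1\cdots H_m.\tag{F.2}$$

The three terms correspond to $t$ being the junction, the root $u$, or the middle of a link. In the last case the coefficient is $\lim\sqrt{d/n_t}$. Thus $c_{\mathsf s}=\sqrt\alpha$, $c_{\mathsf a}=\varrho^{-1/2}$, and $c_H=0$ otherwise.

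*Entrywise products.* Let $H$ be a strand, and let $H'$ be the parallel composition of strands $H_1,\dots,H_m$. Both roots lie in $U_1$, so $k\le2(|U_1|-2)$. A term survives only if equality holds. This leaves three cases.

1. No interior vertices are merged. The term adds $H$ in parallel to $H'$.
2. $H$ is matched with some $H_i$, and both are deleted. The coefficient is $\langle H,H_i\rangle$.
3. $H$ and some $H_i$ are factor links, and both doubled edges are kept. Then $H_i$ is replaced by $\mathsf a'$ if $H=H_i$, and by $\mathsf a$ otherwise. The coefficient is $\lim(r\pi_d^2)^{-1/2}=\omega^{-1/2}$.

**Step 3: the two readings.** These three rules are the product formula for multiple Gaussian and Poisson integrals (Peccati and Taqqu, 2011). They identify $\mathcal K\ominus\mathbb R1$ with $L^2$ of a probability space, in which

$$\mathsf j=1,\qquad\mathsf a=\frac{\mathcal N_+-\mathcal N_-}{\sqrt\omega},\qquad\mathsf a'=\frac{\mathcal N_++\mathcal N_--\omega}{\sqrt\omega}.$$

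The other strands are independent centered Gaussian variables, and finite combinations of shapes are polynomials. The shapes in $\mathcal A$ span the functions that are odd under exchanging $\mathcal N_\pm$ and negating the Gaussians. Transposition also acts as a measure-preserving map.

The closure of $\mathcal A$ is the full Fock space over the odd bundles. Passing to the limit in traces of three and four matrices shows that $\langle\cdot,1\rangle$ is a trace and that the product is associative. By (F.2), bundles generate $\mathcal A$ and act as bounded operators. So the complexified closure of $\mathcal A$ is $L^2$ of a tracial von Neumann algebra.

If $l_H$ denotes the creation operator, (F.2) says that $H$ acts as $l_H+l_{H^T}^*+c_Hl_Hl_H^*$. Such operators built on orthogonal subspaces are free. For a symmetric unit vector $H$, the free cumulant of order $m\ge2$ is $c_H^{m-2}$ (Nica and Speicher, 2006). This gives the laws and the freeness in (iii).

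Let $\mathcal H$ be the transposition-invariant part of the closure of $\mathcal A$. Within it, let $\mathcal G$ correspond to the Gaussian strands, and $\mathcal W$ to the odd bundles that are not links.

Write $X_d\rightsquigarrow x$ if, for every $\varepsilon>0$, some finite combination $x'$ has $\|x-x'\|<\varepsilon$ and $\|X_d-M_{x'}\|<\varepsilon$ whp. Property (i) follows from Step 2 and a diagonal argument.

**Step 4: functional calculus.** Let $L_d$ be self-adjoint operators on matrices. Let $L$ be self-adjoint, with the finite combinations as an invariant core, and suppose that $L_dM_y=M_{Ly}+o_P(1)$ on that core. We claim that

$$Y_d\rightsquigarrow y\quad\Longrightarrow\quad g(L_d)Y_d\rightsquigarrow g(L)y\qquad\text{for all }g\in C_0(\mathbb R).\tag{F.3}$$

For $g(t)=(t\pm i)^{-1}$, this holds because resolvents are contractions and $L\pm i$ maps the core onto a dense set. The functions for which (F.3) holds form a closed algebra. The Stone–Weierstrass theorem proves the claim.

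First apply (F.3) to left multiplication by $M_x$, where $x\in\mathcal A$ is symmetric. Let $f$ be Lipschitz, and let $g$ be a compactly supported cutoff equal to one on the spectrum of $x$. Then $(fg)(M_x)\rightsquigarrow f(x)$. Both $(1-g)(M_x)$ and $(1-g)(M_x)M_x$ tend to zero, and $f$ grows at most linearly. Hence $f(M_x)\rightsquigarrow f(x)$. The inequality $\|f(x)-f(x')\|\le\operatorname{Lip}(f)\|x-x'\|$ holds for every trace, and extends this to all of $\mathcal H$. This proves (iii).

Next apply (F.3) to entrywise multiplication by strands, starting from $M_{\mathsf j}$. Polynomials form a core because the variables have exponential moments. We obtain convergence for every $C_0$ function of finitely many strands. These functions are dense in $L^2$, and they are preserved by composition with Lipschitz functions vanishing at zero. Approximation proves (ii), whose last claim follows by pairing $|x^\circ|$ with $\mathsf j$.

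Finally, $M_{\mathsf a}=\sqrt{r/d}\,(BB^T)_\Omega$. By Lemma B.1(a), $\Sigma^*-I-m_*M_{\mathsf a}$ tends to zero in spectral norm. Also $ZZ^T/n\rightsquigarrow1+\sqrt\alpha\,\mathsf s$. Applying (F.3) on each side gives the limit of the sample covariance matrix. Its diagonal tends uniformly to one, so $S$ has the same limit. Freeness shows that $e$ is orthogonal to $1$, $\mathsf a$ and $\mathcal W$, and that $\|e\|^2=\alpha$. This proves (iv). □

## Appendix G: Proofs of Theorem 4.5 and Corollary 4.6

We write $\succeq$ for the operator order on $\mathcal H$. Absolute values and signs refer to the random variable reading.

**Step 1: the limit of $\widehat\Sigma$.** Let $x$ minimize

$$F(x)=\tfrac12\|x-\sigma-e\|^2+\theta\,\mathbb E|x^\circ|\qquad\text{subject to }x\succeq\tau,\ \ \langle x,1\rangle=1 .$$

The function $F$ is continuous and strongly convex. So $x$ exists and is unique. Moreover, the penalty has a subgradient $y$ at $x$ such that $v=x-\sigma-e+y$ satisfies $\langle v,x'-x\rangle\ge0$ for all feasible $x'$.

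Soft thresholding preserves $1^\perp$, so it is the proximal map of the penalty there. Hence $y\in1^\perp$, $|y|\le\theta$, and $y=\theta\operatorname{sign}(x^\circ)$ wherever $x^\circ\ne0$.

Put $b=\langle v,x-\tau\rangle/(1-\tau)$ and $N=v-b$. Every nonzero positive element is a positive multiple of $x'-\tau$ for some feasible $x'$. Therefore

$$x-\sigma-e+y=N+b,\qquad N\succeq0,\qquad\langle N,x-\tau\rangle=0.\tag{G.1}$$

By clipping entries and eigenvalues, Proposition F.1 provides three sequences:

- $Y_d\rightsquigarrow y$, with zero diagonal and entries bounded by $\lambda$;
- $N_d\rightsquigarrow N$, with $N_d\succeq0$;
- $X'_d\rightsquigarrow x-\tau$, with $X'_d\succeq0$.

We correct the diagonal of $X_d'$. Let $J$ be diagonal with $J_{jj}^2=\min\{1,(1-\tau)/(X_d')_{jj}\}$. By (i), $\|I-J\|\to0$. For every $L>0$,

$$\|JX_d'J-X_d'\|\le2L\|I-J\|+2\|(X_d'-LI)_+\|.$$

By (iii), the left side therefore tends to zero. Raise the diagonal of $\tau I+JX_d'J$ to one. The result $X_d$ is feasible for (2.2), and $X_d\rightsquigarrow x$.

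Let $F_d$ be the objective of (2.2) divided by $d$. Then $F_d(\widehat\Sigma)\le F_d(X_d)\to F(x)$. On the other hand, every feasible $X$ satisfies

$$F_d(X)\ge\tfrac12\|X-S\|^2+\langle Y_d,X\rangle-\langle N_d,X-\tau I\rangle-b\langle I,X-I\rangle .$$

The right side is a quadratic with identity Hessian. By (G.1), its minimizer converges to $x$ and its minimum converges to $F(x)$. Hence $\widehat\Sigma\rightsquigarrow x$.

If $x\in1+\mathbb R\mathsf a$, then $N\ne0$. Otherwise (G.1) would put the bounded variable $y$ in $e+\mathbb R\mathsf a$, whereas $e$ is Gaussian and independent of $\mathsf a$. In particular $x\ne1$, since $x=1$ forces $N=0$. Therefore

$$\|\widetilde\Sigma-\Sigma^*\|^2\to m_*^2\Big(1-\frac{\langle x,\mathsf a\rangle^2}{\|x^\circ\|^2}\Big)+\frac{\langle x,e\rangle^2}{\|x^\circ\|^2}.$$

This limit is zero exactly when $x\in1+\mathbb R\mathsf a$.

**Step 2: variational formulas.** The spectral law of $\mathsf a$ has a single atom, at its isolated minimum $-\sqrt\varrho$. Let $P$ be the corresponding projection, which has trace $\bar\varrho$. For any unit vectors $z\in\mathcal G$ and $w\in\mathcal W$, we claim that

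$$
\begin{aligned}
\Phi(q)&=\min\{\|u\|^2:\ u\in1^\perp,\ |u|\le\theta1_{\mathsf a=0},\ \langle u,z\rangle=q\},\\
\Psi(p)&=\min\{\|N\|^2+2\langle e,N\rangle:\ N=PNP\succeq0,\ \langle N,1\rangle=T,\ \langle N,w\rangle=p\},
\end{aligned}\tag{G.2}
$$

with $\min\emptyset=\infty$.

The right sides are convex in $q$ and in $(T,p)$. By weak compactness they are lower semicontinuous, and they are attained when finite. Hence they equal their biconjugates. The two Lagrangians are minimized by clipping $bz1_{\mathsf a=0}$ to $[-\theta,\theta]$, and by $N=(P(b+\nu w-e)P)_+$.

Now $PeP=\delta\sqrt\alpha\,P\mathsf sP$. Compression by the free projection $P$ multiplies the $m$-th free cumulant by $\bar\varrho^{\,m-1}$ (Nica and Speicher, 2006, Lecture 14). So $P(\nu w-e)P$ has law $\mu_\nu$ on the range of $P$. This proves (G.2).

**Step 3: necessity.** Suppose that $x=1+m\mathsf a$. Since $N\ne0$, (G.1) shows that $\tau$ is an atom of the spectral law of $x$. Hence $m=(1-\tau)/\sqrt\varrho$ and $N=PNP$.

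Pairing (G.1) with $\mathsf a$ gives $m-m_*+\theta\bar a=-\sqrt\varrho\,\langle N,1\rangle$. Thus $\langle N,1\rangle=T$. Choose $p,q\ge0$ and unit vectors $z\in\mathcal G$, $w\in\mathcal W$ such that

$$y=\theta\bar a\,\mathsf a+qz+pw.$$

Then (G.1) gives

$$e+N=T-\sqrt\varrho\,T\mathsf a+qz+pw .$$

By (G.2), $\|y\|^2\ge\theta^2\epsilon+\Phi(q)$ and $\|e+N\|^2\ge\alpha+\Psi(p)$. These are the two inequalities in (4.2).

If $\tau\le\delta$, then $T<0$. In that case $\Psi\equiv\infty$ and (4.2) fails.

**Step 4: sufficiency.** Suppose that $(p,q)$ satisfies (4.2). Put $m=(1-\tau)/\sqrt\varrho$ and $x_0=1+m\mathsf a$, which is feasible. Write

$$x-x_0=b_1\mathsf a+q_1z-p_1w,$$

with $p_1,q_1\ge0$ and unit vectors $z\in\mathcal G$, $w\in\mathcal W$. Let $u$ and $N_0$ attain (G.2) for these $z$ and $w$. Then $y_0=\theta\operatorname{sign}(\mathsf a)+u$ is a subgradient of the penalty at $x_0$. Also $\langle N_0,x-x_0\rangle=\langle N_0,x-\tau\rangle\ge0$. Therefore

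$$F(x)-F(x_0)\ge\tfrac12\|x-x_0\|^2+\big\langle(m-m_*)\mathsf a+y_0-e-N_0,\ x-x_0\big\rangle .$$

By the definition of $T$, the coefficient of $b_1$ in the inner product vanishes. What remains is

$$q_1\big(q-\langle e+N_0,z\rangle\big)+p_1\big(p-\langle y_0,w\rangle\big).$$

Bessel's inequality for the orthonormal vectors $1,\mathsf a,z,w$, together with (4.2), gives

$$
\begin{aligned}
\langle y_0,w\rangle^2&\le\theta^2(\epsilon-\bar a^2)+\Phi(q)-q^2\le p^2,\\
\langle e+N_0,z\rangle^2&\le\alpha+\Psi(p)-(1+\varrho)T^2-p^2\le q^2 .
\end{aligned}
$$

So the inner product is nonnegative. Since $F(x)\le F(x_0)$, we conclude that $x=x_0$. □

*Proof of Corollary 4.6.* In (G.2), take

$$u=\theta1_{\mathsf a=0}\operatorname{sign}(z),\qquad N=\frac T{\bar\varrho}\Big(P+\frac{PwP}{2\sqrt{\bar\varrho}}\Big).$$

The element $N$ is positive because $PwP$ has operator norm $2\sqrt{\bar\varrho}$. These choices give

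$$q=\theta(1-\epsilon)\sqrt{2/\pi},\quad\Phi(q)\le\theta^2(1-\epsilon),\qquad p=\frac{T\sqrt{\bar\varrho}}2,\quad\Psi(p)\le\frac{5T^2}{4\bar\varrho}.$$

Hence (4.3) implies (4.2).

For the last claim, fix $\theta$ with $\frac2\pi(1-\epsilon)^2\theta^2>\alpha$, and take $T=3\theta$. For all small $\varrho$, condition (4.3) holds and $\tau=\delta+\varrho T+\sqrt\varrho\,\theta\bar a<1$. □
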